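\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title[Distribution-free bounds for the loss probability]
{Distribution-free confidence bounds for the loss probability in
$GI/M/1/n$ queueing systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G(x)$ be the distribution function of an arbitrary positive random
variable, and let $G_N(x)$ be the empirical distribution function of $N$
independent observations from it. Let $P_n(G,\mu)$ be the loss
probability in the $GI/M/1/n$ system with interarrival distribution $G$,
service rate $\mu$ and total capacity $n$. We prove that for all $N\geq1$
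and $\epsilon>0$
\[
\PP\Big\{\sup_{n\geq1,\ \mu>0}
\big|P_n(G_N,\mu)^{1/n}-P_n(G,\mu)^{1/n}\big|>\epsilon\Big\}
\leq2\e^{-N\epsilon^2/2}.
\]
Nothing is assumed about moments or about the load, and neither constant
can be improved. The same inequality holds for the least positive root of
the equation $z=\widehat{G}(\mu-\mu z)$, where $\widehat{G}$ is the
Laplace-Stieltjes transform of $G$. For errors of overestimation, the
worst case over $G$ is found exactly for every $N$. The results are
applied to the $M/GI/1/n$ system, to a buffer model with priorities, and
to continuity of the $M/M/1/n$ system.
\end{abstract}
\maketitle

\section{Introduction}\label{sec1}
The loss probability of a queueing system depends on the whole
distribution of its interarrival time, and usually only a finite sample
from that distribution is at hand. The simplest course is to substitute
the empirical distribution into the formula for the loss probability. It
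is then necessary to know how large the error may be. Since the buffer
and the service rate are chosen after the data have been seen, the answer
should hold for all of their values at once.

Let $\cG$ be the class of all distribution functions of positive random
variables. For $G\in\cG$, let $P_n(G,\mu)$ be the stationary loss
probability in the $GI/M/1/n$ system with service rate $\mu$, where $n$
includes the place for service. Let $\widehat{G}(s)$ be the
Laplace-Stieltjes transform of $G$, and let $\gamma(G,\mu)$ be the least
positive root of the equation $z=\widehat{G}(\mu-\mu z)$. If the load is
less than 1, this root is the probability of waiting in the $GI/M/1$
queue. Otherwise it equals 1.

The closest earlier work is that of Abramov \cite{Abramov2008},
\cite{Abramov2009}. Rolski \cite{Rolski} had found the range of
$\gamma(G,\mu)$ when two moments of $G$ are given. In \cite{Abramov2008}
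this information is combined with Kolmogorov's distance between $G$ and
an empirical distribution, with the aim of enclosing the loss probability
between quantities of the form $(\gamma^*\pm\epsilon)^n$, where
$\gamma^*$ is the empirical root. The bounds proposed there are
asymptotic in $n$ and concern loads less than 1. They also require the
empirical and the true distributions to have the same first two moments.
The form of our bounds is suggested by that paper, but its inequalities
are not used. In \cite{Abramov2009} the capacity $n$ is fixed, and
Kolmogorov's band is carried term by term through the recurrence relation
for $1/P_n$. The intervals so obtained are defined recursively, and their
confidence level is asymptotic in the sample size.

Related problems have been treated by other methods. Duffy and Metcalfe
\cite{DM05} proved a large deviation principle for an estimator of the
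tail exponent of a queue with bounded input, and Duffy and Meyn
\cite{DM11} discussed how far such a principle may extend. Den Boer and
Mandjes \cite{dBM} obtained, under regularity conditions, the rate
$N^{-1/2}\log N$ for estimators built from an empirical Laplace
transform. Atar, Budhiraja, Dupuis and Wu \cite{ABDW} used R\'enyi
divergence to bound rare event probabilities of misspecified queues on
the large deviations scale.

For the distribution function itself there is an answer that involves no
asymptotics and no unknown constants. If $G_N$ is the empirical
distribution function of $N$ independent observations, then
\begin{equation}\label{DKW}
\PP\Big\{\sup_x|G_N(x)-G(x)|>\epsilon\Big\}\leq2\e^{-2N\epsilon^2}.
\end{equation}
This is the inequality of Dvoretzky, Kiefer and Wolfowitz \cite{DKW}
with the constant of Massart \cite{Massart}.

In the present paper we ask whether the loss probabilities obey an
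inequality of the same kind. There are reasons to doubt it. The equation
for $\gamma$ has a double root at load 1, and on the class $\cG$ a change
of size $\epsilon$ in Kolmogorov's metric can move $\gamma$ by an amount
of order $\sqrt\epsilon$ (Remark \ref{rem2}). Moreover, the load is
determined by the mean of $G$, which cannot be estimated uniformly over
$\cG$.

Nevertheless the answer is affirmative. Put
\[
r_n(G,\mu)=P_n(G,\mu)^{1/n},\qquad
D_N=\sup_{n\geq1,\ \mu>0}\big|r_n(G_N,\mu)-r_n(G,\mu)\big|.
\]
As $n\to\infty$, $r_n(G,\mu)$ tends to $\gamma(G,\mu)$. We show that for
every $G\in\cG$, $N\geq1$ and $\epsilon>0$
\begin{equation}\label{main}
\PP\{D_N>\epsilon\}\leq2\e^{-N\epsilon^2/2}.
\end{equation}
Thus a band exactly twice as wide as that of \eqref{DKW} covers the
values $r_n$ for all buffers and all service rates. Both constants in
\eqref{main} are the best possible. No other estimator has a better
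constant in the exponent, even if arrivals are known to be Poisson and
only the root at one service rate is to be estimated. For $0<\epsilon<1$,
the probability of overestimating some $r_n(G,\mu)$ by more than
$\epsilon$ has supremum over $\cG$ equal to
$[(1-\epsilon)\e^{\epsilon}]^N$.

The proof has two parts. The first is a deterministic comparison theorem,
which reduces the two parameters $n$ and $\mu$ to a single level of
truncation. The second is a maximal inequality for likelihood ratios
indexed by that level. The use of such likelihood ratios follows Reeve's
proof \cite{Reeve} of \eqref{DKW}. His ratios form a reverse martingale.
Here monotonicity takes the place of the martingale property, an idea
that goes back to the demimartingale inequalities of Newman and Wright
\cite{NW}.

The paper is arranged as follows. Section \ref{sec2} contains the
comparison theorem (Theorem \ref{thm1}), inequality \eqref{main} (Theorem
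\ref{thm2}) and its optimality (Theorem \ref{thm3}). Section \ref{sec3}
gives confidence bounds for the $GI/M/1/n$ system, for the $M/GI/1/n$
system with known mean service time, and for the roots arising in a
buffer model with priorities. In Section \ref{sec4} a continuity estimate
in relative entropy is derived and applied to the $M/M/1/n$ system.

\section{Properties of the loss probabilities on the class $\cG$}
\label{sec2}
Throughout, $X$ has distribution $G$, $\overline{G}=1-G$,
$x\wedge t=\min\{x,t\}$, $x^+=\max\{x,0\}$, and
\[
m_G(t)=\E(X\wedge t)=\int_0^t\overline{G}(u)\,\dd u.
\]
For $F,G\in\cG$ we write
\[
\Delta(F,G)=\sup_{n\geq1,\ \mu>0}\big[r_n(F,\mu)-r_n(G,\mu)\big].
\]

\subsection{Representations of the loss probability}\label{sec2.1}
The material of this subsection is classical in substance (see Tak\'acs
\cite{Takacs}, Miyazawa \cite{Miyazawa} and Abramov \cite{Abramov2002}).
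We include the short derivations.

The numbers of customers found by successive arrivals form an irreducible
Markov chain on $\{0,\ldots,n\}$ with the transition
\begin{equation}\label{chain}
Q'=\big((Q+1)\wedge n-\nu\big)^+,\qquad
\PP\{\nu=j\}=a_j=\int_0^\infty\e^{-\mu x}\frac{(\mu x)^j}{j!}\,\dd G(x),
\end{equation}
where $\nu$ is independent of $Q$. The stationary probabilities
$u_k=\PP\{Q\geq n-k\}$ therefore satisfy
$u_k=\sum_{j=0}^ka_ju_{k+1-j}$ for $0\leq k<n$, with $u_0=P_n(G,\mu)$ and
$u_n=1$. Hence $P_n(G,\mu)=1/W_n$, where the sequence $W_k=W_k(G)$ is
defined by
\begin{equation}\label{rec}
W_0=1,\qquad W_k=\sum_{j=0}^ka_jW_{k+1-j},\quad k\geq0.
\end{equation}
In particular all $W_k$ are positive.

\begin{lem}\label{lem1}
The sequence $r_n(G,\mu)$ is nondecreasing, and its limit is
$\gamma(G,\mu)$.
\end{lem}

\begin{proof}
Put $q_k=W_k/W_{k+1}$. Division of \eqref{rec} by $W_{k+1}$ gives
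\[
q_k(1-S_k)=a_0,\qquad S_k=\sum_{j=1}^ka_j\,q_{k-1}\cdots q_{k+1-j},
\]
where the product has $j-1$ factors. If $q_0\leq\ldots\leq q_k$, then
$S_{k+1}\geq S_k$, and so $q_{k+1}\geq q_k$. If $q_0,\ldots,q_{k-1}$ do
not exceed $\gamma=\gamma(G,\mu)$, then
$S_k\leq\sum_{j\geq1}a_j\gamma^{j-1}=1-a_0/\gamma$, and so
$q_k\leq\gamma$. By induction, $q_k$ increases to a limit
$q\in(0,\gamma]$. Dominated convergence gives $q=\sum_ja_jq^j$, whence
$q=\gamma$. It remains to note that $r_n=(q_0\cdots q_{n-1})^{1/n}$.
\end{proof}

Now let $\mu=1$, and consider the renewal function
$w_G=\sum_{k\geq0}1*\overline{G}^{*k}$, where the asterisk denotes
convolution of functions on $[0,\infty)$. The $k$th term does not exceed
$x^k/k!$. The function $w_G$ is continuous and nondecreasing, and
\begin{equation}\label{ren}
w_G(x)=1+\int_0^xw_G(x-u)\overline{G}(u)\,\dd u.
\end{equation}
For $s$ close to 1 we have $(1-\widehat{G}(s))/s<1$, so the Laplace
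transform of $w_G$ at $s$ is $1/(s-1+\widehat{G}(s))$. By \eqref{rec},
$\sum_{n\geq1}W_nz^{n-1}=1/(\widehat{G}(1-z)-z)$ for small $z$. Taking
$s=1-z$ and comparing coefficients, we obtain
\begin{equation}\label{int}
W_n(G)=\int_0^\infty w_G(x)\,\e^{-x}\frac{x^{n-1}}{(n-1)!}\,\dd x,
\qquad n\geq1.
\end{equation}

\subsection{Comparison of two systems}\label{sec2.2}
Fix $0<\epsilon<1$. We shall show that $\Delta(F,G)\leq\epsilon$ whenever
\begin{equation}\label{C}
\int_0^\infty\exp\Big(-\epsilon\,\frac{x\wedge t}{m_F(t)}\Big)\dd G(x)
\geq1-\epsilon\qquad\text{for all }t>0.
\end{equation}

The following elementary fact will be used for two different families.
Let $t<u$, and let the positive numbers $c_t,c_u$ satisfy $c_u\leq c_t$
and $uc_u\geq tc_t$. Then $x_0=tc_t/c_u$ lies in $[t,u]$, and
\begin{equation}\label{cross}
c_u(x\wedge u)\leq c_t(x\wedge t)\ \ (x\leq x_0),\qquad
c_u(x\wedge u)\geq c_t(x\wedge t)\ \ (x\geq x_0).
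\end{equation}

Since $X>0$, for each $t>0$ there is a unique $c_t>0$ such that the
random variable $Y_t=c_t(X\wedge t)$ satisfies
\begin{equation}\label{ct}
\E\,\e^{-Y_t}=1-\epsilon.
\end{equation}
From now on $c_t$ has this meaning, and
$\kappa_t=\epsilon^{-1}\E\big(Y_t\e^{-Y_t}\big)$.

\begin{lem}\label{lem2}
The function $c_t$ is continuous and nonincreasing, and $tc_t$ is
nondecreasing. The function $\kappa_t$ is nonincreasing, and
$\kappa_t\geq\e^{-tc_t}$.
\end{lem}

\begin{proof}
Let $t<u$. Since $X\wedge t\leq X\wedge u\leq(u/t)(X\wedge t)$, relation
\eqref{ct} gives $c_u\leq c_t\leq(u/t)c_u$. This proves the statements
about $c_t$.

The function $-z\log z$ is concave, and its derivative at
$z=\e^{-Y_t}$ is $Y_t-1$. Hence
\[
Y_u\e^{-Y_u}-Y_t\e^{-Y_t}\leq(Y_t-1)\big(\e^{-Y_u}-\e^{-Y_t}\big).
\]
The last factor has expectation zero by \eqref{ct}. Therefore
\[
\epsilon(\kappa_u-\kappa_t)\leq
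\E\big[(Y_t-tc_t)\big(\e^{-Y_u}-\e^{-Y_t}\big)\big].
\]
On $\{X\geq t\}$ the first factor vanishes. On $\{X<t\}$ it is negative,
while the second is nonnegative because $c_u\leq c_t$. Thus
$\kappa_u\leq\kappa_t$. Finally,
$Y_t\e^{-Y_t}\geq\e^{-tc_t}(1-\e^{-Y_t})$, and taking expectations gives
$\kappa_t\geq\e^{-tc_t}$.
\end{proof}

\begin{lem}\label{lem3}
Let $F,G\in\cG$ satisfy \eqref{C}, and put
$M(t)=\int_0^t\e^{-\epsilon u}\overline{G}(u)\,\dd u$. For every $x>0$
there is a number $\kappa\geq\e^{-\epsilon x}$ such that
\begin{equation}\label{lin}
1-M(t)\geq\kappa\,\big(1-m_F(t)\big),\qquad0\leq t\leq x.
\end{equation}
\end{lem}

\begin{proof}
Put $m(t)=\epsilon/c_t$. This function is continuous and nondecreasing,
and \eqref{C} says that $m(t)\leq m_F(t)$. So it is enough to prove
\eqref{lin} for $0<t\leq x$ with $m$ in place of $m_F$; the case $t=0$
then follows by continuity. Note that $m(t)\leq t$ and
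\begin{equation}\label{M}
\epsilon M(t)=\E\big(1-\e^{-\epsilon(X\wedge t)}\big)
=\E\big(1-\e^{-m(t)Y_t}\big).
\end{equation}

Suppose first that $m(x)\geq1$. Choose $t_0\in(0,x]$ with $m(t_0)=1$, and
take $\kappa=\kappa_{t_0}$. Since $c_{t_0}=\epsilon$, Lemma \ref{lem2}
gives $\kappa\geq\e^{-\epsilon t_0}\geq\e^{-\epsilon x}$. By concavity in
$m$,
\[
1-\e^{-my}\leq1-\e^{-y}+(m-1)y\e^{-y}.
\]
Together with \eqref{ct} and \eqref{M}, this yields
$1-M(t)\geq\kappa_t(1-m(t))$. The differences $\kappa_t-\kappa$ and
$1-m(t)$ are both nonnegative for $t\leq t_0$ and both nonpositive for
$t\geq t_0$. Hence $\kappa_t(1-m(t))\geq\kappa(1-m(t))$, as required.

Suppose now that $m(x)<1$, and take $\kappa=\e^{-\epsilon x}$. For
$t\leq x$ and $m=m(t)$ we have $0<m<1$ and $mY_t\leq\epsilon x$. Using
concavity again,
\[
\e^{-mY_t}-\e^{-Y_t}=\e^{-mY_t}\big(1-\e^{-(1-m)Y_t}\big)
\geq\kappa(1-m)\big(1-\e^{-Y_t}\big).
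\]
The expectations of the two sides are $\epsilon(1-M(t))$ and
$\epsilon\kappa(1-m)$.
\end{proof}

We now pass to the loss probabilities. Assume \eqref{C}. This condition
is unaffected by a common change of time scale in $F$ and $G$, so we may
take $\mu=1$. Let $U$ be the measure on $[0,\infty)$ with
$U[0,x]=w_F(x)$. By Fubini's theorem, equation \eqref{ren} for $F$ reads
\[
\int_{[0,x]}\big(1-m_F(x-y)\big)\,U(\dd y)=1.
\]
By Fubini's theorem and Lemma \ref{lem3},
\[
w_F(x)-\int_0^xw_F(x-u)\e^{-\epsilon u}\overline{G}(u)\,\dd u
=\int_{[0,x]}\big(1-M(x-y)\big)\,U(\dd y)\geq\e^{-\epsilon x}.
\]
Thus the positive function $v(x)=\e^{\epsilon x}w_F(x)$ satisfies
$v\geq1+v*\overline{G}$. On iteration, $v$ dominates every partial sum of
the series for $w_G$. Consequently
\begin{equation}\label{ww}
w_G(x)\leq\e^{\epsilon x}w_F(x),\qquad x\geq0.
\end{equation}

Put $r=r_n(F,1)$ and suppose that $r>\epsilon$. By Lemma \ref{lem1},
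$W_{n+j}(F)\leq r^{-n-j}$ for all $j\geq0$. Substituting \eqref{ww} into
\eqref{int} and expanding $\e^{\epsilon x}$, we find
\[
W_n(G)\leq\sum_{j\geq0}\binom{n+j-1}{j}\epsilon^jW_{n+j}(F)
\leq r^{-n}\Big(1-\frac{\epsilon}{r}\Big)^{-n}=(r-\epsilon)^{-n}.
\]
Hence $r_n(G,1)\geq r-\epsilon$, and this is trivially true also when
$r\leq\epsilon$. We have proved the following theorem.

\begin{thm}\label{thm1}
Let $F,G\in\cG$ and $0<\epsilon<1$ satisfy \eqref{C}. Then for all
$n\geq1$ and $\mu>0$
\[
r_n(F,\mu)\leq r_n(G,\mu)+\epsilon,\qquad
\gamma(F,\mu)\leq\gamma(G,\mu)+\epsilon.
\]
\end{thm}

\begin{rem}\label{rem1}
If $m_G\leq m_F$, then \eqref{C} holds for every $\epsilon$ by Jensen's
inequality, and so $P_n(F,\mu)\leq P_n(G,\mu)$. Qualitative comparisons
of this kind are known (cf.\ \cite{Miyazawa}). Condition \eqref{C}
measures how far the inequality $m_G\leq m_F$ may fail.
\end{rem}

\subsection{The empirical system}\label{sec2.3}
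For $0<\epsilon<1$ put
\begin{align*}
I_+(\epsilon)&=-\epsilon-\log(1-\epsilon)
=\sum_{k\geq2}\frac{\epsilon^k}{k},\\
I_-(\epsilon)&=\epsilon+(1-\epsilon)\log(1-\epsilon)
=\sum_{k\geq2}\frac{\epsilon^k}{k(k-1)}.
\end{align*}
Both quantities exceed $\epsilon^2/2$. With $G$ and $\epsilon$ we
associate two families of probability densities with respect to $G$:
\begin{equation}\label{h}
h_t^+(x)=\frac{\e^{-c_t(x\wedge t)}}{1-\epsilon},\qquad
h_t^-(x)=1-\epsilon+\epsilon\,\frac{x\wedge t}{m_G(t)},\qquad t>0.
\end{equation}

\begin{lem}\label{lem4}
Let $F\in\cG$. If $\Delta(F,G)>\epsilon$, then
$\int\log h_t^+\,\dd F>I_+(\epsilon)$ for some $t$. If
$\Delta(G,F)>\epsilon$, then $\int\log h_t^-\,\dd F>I_-(\epsilon)$ for
some $t$.
\end{lem}

\begin{proof}
In the first case, Theorem \ref{thm1} shows that \eqref{C} fails at some
$t$. By \eqref{ct} this means that $c_tm_F(t)<\epsilon$, and so
\[
\int\log h_t^+\,\dd F=-c_tm_F(t)-\log(1-\epsilon)>I_+(\epsilon).
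\]

In the second case put $b=1-\epsilon$. By Theorem \ref{thm1} with $F$ and
$G$ interchanged, there is a $t$ for which the function
$y(x)=\epsilon(x\wedge t)/m_G(t)$ satisfies $\int\e^{-y(x)}\dd F(x)<b$.
The derivative of $\e^y[\log(b+y)-1]$ in $y$ is
\[
\e^y\Big[\log(b+y)-1+\frac1{b+y}\Big]\geq0.
\]
Comparison with the value at $y=0$ gives
$\log(b+y)\geq1-(1-\log b)\e^{-y}$ for $y\geq0$. Since
$h_t^-(x)=b+y(x)$, we obtain
$\int\log h_t^-\,\dd F>1-(1-\log b)b=I_-(\epsilon)$.
\end{proof}

Now let $X_1,\ldots,X_N$ be independent with distribution $G$, and let
$G_N$ be their empirical distribution function.

\begin{lem}\label{lem5}
For either of the families $h_t$ in \eqref{h} and any $a>0$,
\[
\PP\Big\{\sup_{t>0}\int\log h_t\,\dd G_N>a\Big\}\leq\e^{-Na}.
\]
\end{lem}

\begin{proof}
Since $h_t(x)$ is continuous in $t$, it suffices to consider finitely
many values $t_1<\ldots<t_k$. Let $\PP_j$ be the distribution on
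$(0,\infty)^N$ of $N$ independent variables with law
$h_{t_j}\dd G$. Put $B_0=\emptyset$ and
\[
B_j=\Big\{(x_1,\ldots,x_N):\
\max_{l\leq j}\prod_{i=1}^Nh_{t_l}(x_i)>\e^{Na}\Big\}.
\]
We claim that
\begin{equation}\label{mon}
\PP_j(B_{j-1})\geq\PP_{j-1}(B_{j-1}),\qquad2\leq j\leq k.
\end{equation}

Consider $h_t^-$. The function $m_G(t)$ is nondecreasing and $m_G(t)/t$
is nonincreasing, so \eqref{cross} applies to the coefficients
$1/m_G(t)$. For $t<u$ the difference $h_u^--h_t^-$ is therefore
nonpositive to the left of some point and nonnegative to its right. Its
integral with respect to $G$ is zero. Hence the laws $h_t^-\dd G$
increase stochastically with $t$, and samples from $\PP_{j-1}$ and
$\PP_j$ can be coupled so that the latter is at least as large in every
coordinate. Each $h_t^-$ is nondecreasing in $x$, so $B_{j-1}$ is an
increasing set, and \eqref{mon} follows. For $h_t^+$, Lemma \ref{lem2}
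and \eqref{cross} show in the same way that the laws decrease
stochastically. The set $B_{j-1}$ is now decreasing, and \eqref{mon}
holds again.

On $B_j\setminus B_{j-1}$ the density of $\PP_j$ with respect to the law
$\PP$ of the sample exceeds $\e^{Na}$. Therefore
\[
\e^{Na}\,\PP(B_k)\leq\sum_{j=1}^k\big[\PP_j(B_j)-\PP_j(B_{j-1})\big]
\leq\PP_k(B_k)\leq1,
\]
where the second inequality follows from \eqref{mon} by telescoping.
\end{proof}

Put $D_N^+=\Delta(G_N,G)$ and $D_N^-=\Delta(G,G_N)$, so that
$D_N=\max\{D_N^+,D_N^-\}$. These are random variables, because
$r_n(G_N,\mu)$ and $r_n(G,\mu)$ are continuous in $\mu$. Lemma
\ref{lem4} with $F=G_N$, followed by Lemma \ref{lem5}, gives the main
result. Its last sentence follows from Lemma \ref{lem1}.

\begin{thm}\label{thm2}
Let $G\in\cG$, and let $G_N$ be the empirical distribution function of
$N\geq1$ independent observations from $G$. For $0<\epsilon<1$,
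\begin{equation}\label{one}
\PP\{D_N^+>\epsilon\}\leq\e^{-NI_+(\epsilon)},\qquad
\PP\{D_N^->\epsilon\}\leq\e^{-NI_-(\epsilon)}.
\end{equation}
Consequently, for every $\epsilon>0$,
\[
\PP\Big\{\sup_{n\geq1,\ \mu>0}
\big|P_n(G_N,\mu)^{1/n}-P_n(G,\mu)^{1/n}\big|>\epsilon\Big\}
\leq2\e^{-N\epsilon^2/2}.
\]
The same bound holds for $\sup_{\mu>0}|\gamma(G_N,\mu)-\gamma(G,\mu)|$.
\end{thm}

\subsection{Tightness of the bounds}\label{sec2.4}
We give three examples. Each concerns only the root, which is enough by
Lemma \ref{lem1}. By strict convexity, for $0<z<1$,
\begin{equation}\label{sign}
\widehat{G}(\mu-\mu z)-z\quad\text{has the same sign as}\quad
\gamma(G,\mu)-z.
\end{equation}

\smallskip
\emph{A rare long interval.} Take $0<\epsilon<1$ and
$0<1-p<(1-\epsilon)\e^{\epsilon}$. Let $G$ have mass $1-p$ at 1 and mass
$p$ at $L$. For large $L$,
\[
\widehat{G}(\epsilon)=(1-p)\e^{-\epsilon}+p\e^{-\epsilon L}<1-\epsilon,
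\]
so $\gamma(G,1)<1-\epsilon$ by \eqref{sign}. With probability $(1-p)^N$
all observations equal 1, and then $\gamma(G_N,1)=1$. Hence
$\PP\{D_N^+>\epsilon\}\geq(1-p)^N$, which can be made arbitrarily close
to $\e^{-NI_+(\epsilon)}$.

\smallskip
\emph{Many time scales.} Fix $0<\tau_1<\ldots<\tau_k<1$, and put $v_0=0$
and $v_j=\tau_j/(1-\tau_j)$. For large $L$, let $G$ have mass
$(v_l-v_{l-1})L^{-4l}$ at $L^{2l}$, $l=1,\ldots,k$, and the remaining
mass at 1. Define
\begin{gather*}
\varphi_\theta(x)=\int_0^x\e^{-\theta u}\dd u,\qquad
\theta_j=L^{-2j-1},\qquad Z_j=\varphi_{\theta_j}(X),\\
\mu_j=\frac1{\E Z_j},\qquad
d_j=\E\int_0^Xu\,\e^{-\theta_ju}\dd u.
\end{gather*}
By \eqref{sign}, if $\theta>0$ solves $\int\varphi_\theta\,\dd F=1/\mu$,
then $\gamma(F,\mu)=1-\theta/\mu$. For $F=G$ and $\mu=\mu_j$ the solution
is $\theta_j$, and the derivative of the integral in $\theta$ there is
$-d_j<0$. Apply the implicit function theorem, with the masses of the
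$k+1$ atoms as variables, and then the central limit theorem. For fixed
$L$, the vector
\[
\sqrt{N}\,\big(\gamma(G_N,\mu_j)-\gamma(G,\mu_j)\big)_{j\leq k}
\]
converges in law to a centered normal vector with covariances
\begin{equation}\label{cov}
\frac{\E Z_iZ_j-\E Z_i\,\E Z_j}{\mu_i\mu_jd_id_j}.
\end{equation}

Now let $L\to\infty$. We have
$\varphi_\theta(x)\leq x\wedge\theta^{-1}$, and $\varphi_\theta(x)/x\to1$
as $\theta x\to0$. Hence $\E Z_j\to1$. For $i\leq j$, the atom at
$L^{2l}$ contributes $v_l-v_{l-1}+o(1)$ to $\E Z_iZ_j$ if $l\leq i$, and
$O(L^{2i+1-2l})=o(1)$ if $l>i$. So $\E Z_iZ_j\to1+v_i$. The same atom
contributes $(v_l-v_{l-1})/2+o(1)$ to $d_j$ if $l\leq j$, and
$O(L^{-4l}\theta_j^{-2})=o(1)$ if $l>j$. So $d_j\to(1+v_j)/2$. Thus, for
$i\leq j$, \eqref{cov} tends to
\[
\frac{4v_i}{(1+v_i)(1+v_j)}=4\tau_i(1-\tau_j).
\]
This is the covariance of $2\beta(\tau_i)$ and $2\beta(\tau_j)$, where
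$\beta$ is the Brownian bridge. Letting the points $\tau_j$ become dense,
we conclude that for $z>0$
\[
\sup_{G\in\cG}\liminf_{N\to\infty}\PP\{\sqrt{N}D_N>z\}
\geq\PP\{2\sup|\beta|>z\}.
\]
The same holds for $D_N^{\pm}$ with $\sup\beta$ in place of
$\sup|\beta|$. It is known (Doob \cite{Doob}) that
\[
\PP\{\sup\beta>x\}=\e^{-2x^2},\qquad
\PP\{\sup|\beta|>x\}=2\sum_{j\geq1}(-1)^{j-1}\e^{-2j^2x^2}.
\]

\smallskip
\emph{Poisson arrivals.} Here we use Le Cam's two-point method (see
\cite[Chapter 2]{Tsybakov}). Let $E_\lambda(x)=1-\e^{-\lambda x}$, so
that $\gamma(E_\lambda,1)=\lambda$ for $0<\lambda\leq1$. Let $T_N$ be any
estimator, let $z'>z>0$, and take $\lambda_0=1$ and
$\lambda_1=1-2z'/\sqrt{N}$. The events
$\{|T_N-\lambda_i|\leq z/\sqrt{N}\}$, $i=0,1$, are disjoint. By the
Neyman-Pearson lemma, the sum of the two probabilities of missing the
true $\lambda_i$ by more than $z/\sqrt{N}$ is at least the sum of the
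errors of the test that chooses the larger likelihood. That test compares
$X_1+\ldots+X_N$ with
\[
\frac{N\log(1/\lambda_1)}{1-\lambda_1}=N+z'\sqrt{N}+O(1).
\]
By the central limit theorem each of its errors tends to $1-\Phi(z')$,
where $\Phi$ is the standard normal distribution function. Finally let
$z'\downarrow z$.

\smallskip
Together with \eqref{one}, the three examples prove the following.

\begin{thm}\label{thm3}
{\rm(i)} For all $N\geq1$ and $0<\epsilon<1$,
\[
\sup_{G\in\cG}\PP\{D_N^+>\epsilon\}
=\big[(1-\epsilon)\e^{\epsilon}\big]^N.
\]

{\rm(ii)} For every $z>0$,
\begin{align*}
\sup_{G\in\cG}\liminf_{N\to\infty}\PP\{\sqrt{N}D_N^{\pm}>z\}
&=\e^{-z^2/2},\\
\sup_{G\in\cG}\liminf_{N\to\infty}\PP\{\sqrt{N}D_N>z\}
&\geq2\sum_{j\geq1}(-1)^{j-1}\e^{-j^2z^2/2}.
\end{align*}

{\rm(iii)} For every $z>0$ and any estimators $T_N$ based on $N$
independent observations from $E_\lambda$,
\[
\liminf_{N\to\infty}\sup_{0<\lambda\leq1}
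\PP\big\{\sqrt{N}\,|T_N-\gamma(E_\lambda,1)|>z\big\}\geq1-\Phi(z).
\]
\end{thm}

\begin{rem}\label{rem2}
Let $z\to\infty$. By (ii), the factor 2 in \eqref{main} cannot be
reduced. By (iii), no estimator of the root has error probabilities
uniformly bounded by $C\e^{-cN\epsilon^2}$ with $c>1/2$. We do not claim
that the second inequality in \eqref{one} is exact for finite $N$.

In the first example, Kolmogorov's distance between $G$ and the unit mass
at 1 is $p$. It can be taken close to
$1-(1-\epsilon)\e^{\epsilon}\sim\epsilon^2/2$, while the roots differ by
more than $\epsilon$. So \eqref{DKW}, combined with a modulus of
continuity valid on all of $\cG$, cannot give a width of smaller order
than $N^{-1/4}$.
\end{rem}

\section{Confidence bounds for characteristics of loss queueing systems}
\label{sec3}
In this section the sample consists of $N$ independent observations,
$0<\delta<1$, and
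\begin{equation}\label{eps}
\epsilon=\sqrt{\frac{2\log(2/\delta)}{N}}.
\end{equation}
For example, $\epsilon<2.72/\sqrt{N}$ when $\delta=0.05$. All the bounds
below hold on the event $\{D_N\leq\epsilon\}$ for the distribution being
sampled. By Theorem \ref{thm2}, this event has probability at least
$1-\delta$.

\subsection{The $GI/M/1/n$ queueing system}\label{sec3.1}
Suppose that interarrival times are observed. The value
$r_n^*=r_n(G_N,\mu)$ is computed from \eqref{rec} with
\[
a_j=\frac1N\sum_{i=1}^N\e^{-\mu X_i}\frac{(\mu X_i)^j}{j!}.
\]
Raising the bounds for $r_n(G,\mu)$ to the power $n$ gives the following
statement.

\begin{prop}\label{prop1}
For every $G\in\cG$, with probability at least $1-\delta$, the
inequalities
\[
\big[(r_n^*-\epsilon)^+\big]^n\leq P_n(G,\mu)\leq(r_n^*+\epsilon)^n
\]
hold simultaneously for all $n\geq1$ and $\mu>0$.
\end{prop}

In particular, $n$ and $\mu$ may be chosen from the same data, for
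instance as the cheapest pair for which the upper bound meets a given
target. If $r_n^*\geq2\epsilon$, the ratio of the two bounds is at most
$\exp(3n\epsilon/r_n^*)$. So the loss probability is determined up to a
constant factor once $N$ is of order $(n/r_n^*)^2$, although it may be
exponentially small in $n$.

\subsection{The $M/GI/1/n$ queueing system}\label{sec3.2}
Consider Poisson arrivals of rate $\lambda$, a service time distribution
$B\in\cG$ with finite mean $b$, and $n\geq1$ waiting places in addition
to the server. Service times are observed. As in \cite{Abramov2009}, the
mean $b$ is assumed to be known.

The number $R$ of customers left behind by a departure has the transition
$R'=((R-1)^++\nu)\wedge n$, where $\nu$ is the number of arrivals during
a service. Hence $n-R$ is the chain \eqref{chain} with $(B,\lambda)$ in
place of $(G,\mu)$, and the stationary probability of $\{R=0\}$ is
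$P_n(B,\lambda)$. The mean time between departures is therefore
$b+P_n(B,\lambda)/\lambda$, and the loss probability is
\[
\pi_n=1-\frac1{\lambda b+P_n(B,\lambda)}.
\]
This expression increases with $P_n(B,\lambda)$, and Proposition
\ref{prop1} leads to the next statement.

\begin{prop}
Let $B\in\cG$ have finite mean $b$, let $B_N$ be the empirical
distribution function, and put $r_n^*=r_n(B_N,\lambda)$. With probability
at least $1-\delta$, for all $n\geq1$ and $\lambda>0$,
\[
1-\frac1{\lambda b+[(r_n^*-\epsilon)^+]^n}\leq\pi_n\leq
1-\frac1{\lambda b+(r_n^*+\epsilon)^n}.
\]
\end{prop}

\subsection{A buffer model with priorities}\label{sec3.3}
In the model of \cite{AbramovEB} and \cite[Section 3.3]{Abramov2008},
customers of a renewal stream with interarrival distribution $G$ receive
independent priority types. They leave in groups of at most $C$ at the
points of a Poisson process of rate $\mu$. Let $p$ be the total
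probability of the first $k$ types. The asymptotic formula given there
for the losses of type $k$ is geometric in the cumulative buffer size.
Its base is the least positive root $\alpha_G$ of the equation
\[
z=T\big(\widehat{G}(\mu-\mu z^C)\big),\qquad
T(y)=\frac{py}{1-(1-p)y}.
\]
We bound this root using only a sample from $G$.

The function $T$ is a convex increasing bijection of $[0,1]$. Thus
$\alpha_G=T(y_G)$, where $y_G$ is the least positive root of
$y=\widehat{G}(\mu-\mu T(y)^C)$. The right-hand side is strictly convex
in $y$, is positive at $y=0$, and equals 1 at $y=1$. Put
\[
\sigma(y)=\mu\,\frac{1-T(y)^C}{1-y},\qquad0<y<1.
\]
This function is nondecreasing, since $T(y)^C$ is convex. For $0<y<1$,
strict convexity and \eqref{sign} give
\[
y<y_G\iff\widehat{G}\big(\sigma(y)(1-y)\big)>y
\iff y<\gamma(G,\sigma(y)).
\]
It also follows from \eqref{sign} that $\gamma(G,\cdot)$ is
nonincreasing. If $D_N\leq\epsilon$ and $\epsilon<y<y_{G_N}$, then
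\[
y-\epsilon<\gamma(G_N,\sigma(y))-\epsilon\leq\gamma(G,\sigma(y))
\leq\gamma(G,\sigma(y-\epsilon)),
\]
so $y-\epsilon<y_G$. Hence $y_{G_N}\leq y_G+\epsilon$. The argument is
symmetric in $G$ and $G_N$, and we obtain the following.

\begin{prop}
For every $G\in\cG$, with probability at least $1-\delta$, the
inequalities
\[
T\big((y_{G_N}-\epsilon)^+\big)\leq\alpha_G\leq
T\big((y_{G_N}+\epsilon)\wedge1\big)
\]
hold simultaneously for all $0<p\leq1$, $\mu>0$ and $C=1,2,\ldots$
\end{prop}

\section{Continuity in relative entropy and the $M/M/1/n$ queueing system}
\label{sec4}
Lemma \ref{lem4} also has a deterministic consequence. Let
$H(F|G)=\int\log f\,\dd F$ if $F$ has a density $f$ with respect to $G$,
and let $H(F|G)=\infty$ otherwise. If $H(F|G)$ is finite and $h$ is one
of the densities \eqref{h}, then Jensen's inequality gives
\[
\int\log h\,\dd F-H(F|G)=\int\log\frac hf\,\dd F
\leq\log\int h\,\dd G=0.
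\]
By Lemma \ref{lem4}, each of the inequalities $\Delta(F,G)>\epsilon$ and
$\Delta(G,F)>\epsilon$ therefore implies $H(F|G)>\epsilon^2/2$. On the
other hand, for $F=E_1$, $G=E_{1-\epsilon}$ and $\mu=1$ the roots differ
by $\epsilon$, while $H(F|G)=I_+(\epsilon)\sim\epsilon^2/2$ as
$\epsilon\to0$. This proves the following analogue of Pinsker's
inequality.

\begin{prop}\label{prop4}
For all $F,G\in\cG$,
\[
\sup_{n\geq1,\ \mu>0}\big|P_n(F,\mu)^{1/n}-P_n(G,\mu)^{1/n}\big|
\leq\sqrt{2H(F|G)},
\]
and the constant $2$ cannot be reduced.
\end{prop}

In \cite[Section 4]{Abramov2008}, an interarrival distribution $A$ is
regarded as close to $E_\lambda$ if it is a mixture of $E_\lambda$ and an
almost memoryless distribution with the same mean and a finite variance.
Proposition \ref{prop4} allows two other notions of closeness, each with
a parameter $\eta>0$.

\smallskip
$\bullet$ Condition (A). The distribution $A$ has mean $1/\lambda$ and a
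density $a(x)$ whose entropy is within $\eta$ of the largest possible
value:
\[
-\int_0^\infty a(x)\log a(x)\,\dd x\geq1-\log\lambda-\eta.
\]

$\bullet$ Condition (B). We have $A=pF+(1-p)E_\lambda$, where $F\in\cG$
is arbitrary and $0\leq p\leq1-\e^{-\eta}$.

\smallskip
Under Condition (A),
$H(A|E_\lambda)=\int a\log a\,\dd x-\log\lambda+1\leq\eta$. Under
Condition (B), the density of $E_\lambda$ with respect to $A$ is at most
$1/(1-p)$, so $H(E_\lambda|A)\leq\eta$. In both cases Proposition
\ref{prop4} applies. Inserting the loss probability of the $M/M/1/n$
system, we reach the last statement.

\begin{prop}
Let $A$ satisfy Condition {\rm(A)} or Condition {\rm(B)}. For $n\geq1$
and $\mu>0$, put $\rho=\lambda/\mu$ and
$\rho_n=\rho\,(1+\rho+\ldots+\rho^n)^{-1/n}$. Then
\[
\big[(\rho_n-\sqrt{2\eta})^+\big]^n\leq P_n(A,\mu)\leq
\big(\rho_n+\sqrt{2\eta}\big)^n.
\]
\end{prop}

\end{document}
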